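\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\Clin}{C_{\mathrm{lin}}}
\renewcommand{\abstractname}{Summary}

\title{Universal Perfect Secrecy against Stronger Eavesdroppers\\
without Loss of Capacity on Time-Invariant Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The universal secure network code based on MRD codes leaks to an eavesdropper who re-selects the tapped links in every time slot, although codes designed for a known network code do not. We prove that universality nevertheless costs no capacity when the network code is linear and time-invariant. For every family of such network codes with a given field and rate, one outer code achieves exactly zero leakage on the whole family at any rate below the smallest individual capacity. This holds for linear coset codes with zero decoding error, by an explicit construction, and for arbitrary codes with vanishing decoding error. The second statement follows from a max--min formula for the zero-leakage capacity of a finite noiseless channel against any finite family of eavesdroppers. We also extend the construction to moving errors, for networks with a bounded number of links over a sufficiently large fixed field.
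\end{abstract}

\section{Introduction}

Network coding \cite{ACLY} lets intermediate nodes combine the symbols that they receive. With linear combinations over a field $\F_q$, a source can deliver $n$ symbols per time slot to all its sinks, and each link carries one linear function of these symbols.

A secure network code hides a message from an eavesdropper who taps $\mu$ links. Cai and Yeung \cite{CY} showed that, over a sufficiently large field, an outer code at the source attains the optimal rate $n-\mu$ with exactly zero leakage; see also \cite{ESS}. Their outer code is designed for the network code in use. Silva and Kschischang \cite{SK} removed this dependence by means of MRD codes. Their code is universal, but it spreads a message over several time slots, during which the tapped links must stay fixed.

Shioji, Matsumoto and Uyematsu \cite{SMU} introduced a stronger eavesdropper, who re-selects the links in every slot. They proved that the MRD construction leaks to her for all parameters, and observed that the non-universal codes remain secure. This leaves a basic question: against the stronger eavesdropper, must the sender know the network code in order to have perfect secrecy at the best rate? The later constructions known to us relax one of the requirements. Matsumoto \cite{M} allows moving taps but accepts a small positive leakage. Mart\'inez-Pe\~nas and Kschischang \cite{MK} obtain zero leakage when the taps move only between packets of at least $n$ symbols. The coding theorems for compound wiretap channels, such as \cite{BBS}, give leakage that tends to zero but need not equal zero.

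This paper shows that the sender does not need to know the network code, as long as it is linear and time-invariant. Our main result is the identity
\[
\text{capacity of a family of network codes}
=\min\{\text{capacities of its members}\},
\]
where capacity refers to outer codes with exactly zero leakage to the stronger eavesdropper. We prove it over every finite field, both for linear coset codes with zero error (Theorem~\ref{thm:linear}) and for arbitrary codes with vanishing error (Theorem~\ref{thm:general}). Theorem~\ref{thm:general} also gives a max--min formula for any finite family of nonlinear or noisy eavesdroppers, provided that the receiver sees the input without noise.

The closest earlier result in form is the theorem of Gargano, K\"orner and Vaccaro \cite{GKV}, which gives a max--min formula for the zero-error capacity of a family of graphs; Simonyi \cite{Sim} derived its source coding counterpart. Theorem~\ref{thm:general} is an analogue for zero leakage. The idea of chaining blocks, so that each of two channels processes the chain in its own direction, appears in the universal polar codes of Hassani and Urbanke \cite{HU}. We place the blocks in a plane, which has a separate direction for each of arbitrarily many eavesdroppers. Solving a planar recurrence from a vertex of its Newton polygon is a standard device in algebraic dynamics \cite{Sch}.

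The rest of the paper is organized as follows. Section~2 fixes the notation and recalls two coding lemmas. Section~3 defines the model and gives a small example. Section~4 proves the two main theorems and determines the capacity of several families. It then treats moving errors, and shows that a loss at finite length is sometimes unavoidable for coset codes. Section~5 concludes the paper.

\section{Preliminaries}

Logarithms and entropies are to the base $q$ unless another base is shown. The distance between two distributions is the total variation distance.

\subsection{Network Coding}

We fix $q$ and $n$. In slot $t$ the source sends $X_t\in\F_q^n$, and a link $e$ carries $\vec b_e\cdot X_t$. The global coding vector (GCV) $\vec b_e\in\F_q^n$ does not depend on $t$. Except in Section~\ref{sec:errors}, every sink recovers $X_t$.

For secrecy, only the set $\cN\subseteq\F_q^n$ of GCVs of the links exposed to tapping matters. We call this set the \emph{network}. The exposed links may be all the links, as in \cite{SMU}, or only some of them. There are finitely many networks in this sense.

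\subsection{Outer Codes}

Let $\cX$ be a finite input alphabet; for network coding, $\cX=\F_q^n$. A \emph{code of length $m$} is a pair $(S,X)$ of finite random variables, where $S$ is the secret and $X\in\cX^m$ is the transmitted word. The encoder is the conditional distribution $P_{X|S}$. The \emph{rate} is $I(S;X)/m$, and the \emph{composition} is the distribution $\frac1m\sum_tP_{X_t}$ on $\cX$.

In a \emph{coset code} \cite{OW}, $X$ is uniform on $\F_q^{nm}$ and $S=HX$, where $H\in\F_q^{k\times nm}$ has rank $k$. Such a code has rate $k/m$ and zero decoding error.

\subsection{Two Coding Lemmas}

We use the following standard results. Here $(A,B)$ is a pair of finite random variables, and $r\to\infty$.

\begin{itemize}
\item \textbf{Channel coding} \cite{CK}. If $0<R<I(A;B)$, there are codes with $\lceil q^{rR}\rceil$ words of length $r$ whose error probability on the memoryless channel $P_{B|A}$ tends to zero. The empirical distributions of their words can be made to tend uniformly to $P_A$.
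\item \textbf{Soft covering} \cite{HV,Cuff}. If $R>I(A;B)$, there are lists of $\lceil q^{rR}\rceil$ words of length $r$ with the following property. When a uniformly chosen entry is sent through the memoryless channel $P_{B|A}$, the output distribution is within distance $o(1)$ of $P_B^r$.
\end{itemize}

\section{Stronger Eavesdropping on an Unknown Network}

\subsection{Model Definition}

An \emph{eavesdropper} $\cE$ is a finite set of channels from $\cX$ to a finite alphabet, called taps. In each slot she applies one tap to the transmitted symbol. Her choice may depend on her earlier observations.

The stronger eavesdropper of \cite{SMU} on a network $\cN$ is denoted by $\cE(\cN,\mu)$, where $1\le\mu<n$. Her taps are the maps $x\mapsto Bx$, where the rows of $B$ are at most $\mu$ vectors of $\cN$.

\begin{definition}\label{def:cap}
A code $(S,X)$ is \emph{secure against $\cE$} if, for every strategy of $\cE$, her observations are independent of $S$. For a nonempty finite family $\cF$ of eavesdroppers, $C(\cF)$ is the supremum of the rates of codes that are secure against every member of $\cF$. The same supremum over coset codes is $\Clin(\cF)$. For a single eavesdropper we write $C(\cE)$ and $\Clin(\cE)$.
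\end{definition}

It suffices to check tap sequences that are fixed in advance, as in \cite[Corollary~1]{CH}. Indeed, given $S$, a deterministic strategy produces a transcript with the same probability as the fixed tap sequence dictated by that transcript. Randomized strategies are mixtures of deterministic ones.

Thus security means that, for each fixed tap sequence, the distribution of the observations given $S=s$ does not depend on $s$. It is therefore preserved by the following operations:
\begin{itemize}
\item changing the distribution of $S$ within its support;
\item permuting the slots;
\item concatenating secure encoders that use independent randomness;
\item choosing one of several secure encoders at random, independently of $S$.
\end{itemize}
In particular, we may use a channel code over the channel $P_{X|S}$. By the channel coding theorem and Fano's inequality, $C(\cF)$ is the operational capacity with zero leakage and vanishing decoding error.

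Let $\Sigma(\cN,\mu)\subseteq\F_q^n$ be the set of all linear combinations of at most $\mu$ vectors of $\cN$.

\begin{lemma}\label{lem:cone}
Let $\cE=\cE(\cN,\mu)$ and $\Sigma=\Sigma(\cN,\mu)$.
\begin{enumerate}
\item[(a)] A coset code with matrix $H$ is secure against $\cE$ if and only if no nonzero vector of the row space of $H$ lies in $\Sigma^m$.
\item[(b)] If $\Sigma$ contains a subspace of dimension $r$, then $C(\cE)\le n-r$.
\end{enumerate}
\end{lemma}

\begin{proof}
A fixed tap sequence reveals $\tilde BX$, where $\tilde B$ is block diagonal. For uniform $X$, the vectors $HX$ and $\tilde BX$ are independent exactly when the two row spaces meet only in zero. The union of the row spaces of all possible $\tilde B$ is $\Sigma^m$. This proves (a).

For (b), let the rows of $B$ be a basis of the subspace. Take a secure code and put $W=(BX_1,\dots,BX_m)$. Every linear functional of $W$ can be computed from some tap sequence, so it is independent of $S$. By Fourier inversion, a distribution on a finite vector space is determined by the distributions of its linear functionals. Hence $W$ is independent of $S$, and $I(S;X)=I(S;X|W)\le m(n-r)$.
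\end{proof}

The universal $m$-strong security of \cite{SMU} allows an arbitrary tap matrix in each slot. It is thus security on the single network $\cN=\F_q^n$, and it also describes a network code that changes arbitrarily in every slot. By Lemma~\ref{lem:cone}(b), this network has capacity zero even for a sender who knows it. So some restriction on time variation is necessary. To measure the cost of not knowing a time-invariant network, we compare $C(\cF)$ with its obvious upper bound $\min_{\cE\in\cF}C(\cE)$, and likewise for $\Clin$.

\subsection{Code Example}\label{sec:example}

Take $q=2$, $n=2$ and $\mu=1$, and write the input of a slot as $(x,y)$. Consider the three networks that expose two of the functions $x$, $y$, $x+y$. On each of them, a sender who knows the network attains rate $1$ by making the unexposed function the secret. A sender who does not know it can split the secret into three additive shares, one for each network, and obtain rate $1/3$. A random coset code, analyzed by a union bound over $\Sigma^m$, gives rate $2-\log_23\approx0.415$.

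Instead, index the slots by pairs of nonnegative integers $(a,b)$ with $a+b\le L$, and use the coset code
\begin{equation}\label{eq:example}
S_{a,b}=x_{a,b}+y_{a+1,b}+(x_{a,b+1}+y_{a,b+1}),\qquad a+b\le L-1.
\end{equation}
Suppose that $y$ is unexposed. Whichever link is tapped in a slot, the value of $y$ in that slot remains uniform. Read the secrets in order of increasing $a$. Then $S_{a,b}$ is the first one to involve slot $(a+1,b)$, and $y_{a+1,b}$ acts on it as a one-time pad. If $x+y$ is unexposed, read in order of increasing $b$. If $x$ is unexposed, read in order of decreasing $a+b$.

The code is therefore secure on all three networks, and its rate $L/(L+2)$ tends to $1$. The order of reading is used only in the proof, so the sender need not know it.

\section{Security Analysis}

We first extend the example to any number of eavesdroppers. We then apply the extension to coset codes, to arbitrary codes, and to networks with errors.

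\subsection{Combining Codes for Different Eavesdroppers}

For positive integers $J$ and $L$, define the following points and subsets of $\Z^2$:
\begin{gather*}
v_j=(j,j^2)\qquad(1\le j\le J),\\
\Omega_0=\{1,\dots,LJ\}\times\{1,\dots,LJ^2\},\\
\Omega=\{1,\dots,(L+1)J\}\times\{1,\dots,(L+1)J^2\}.
\end{gather*}
We have $\Omega_0+v_j\subseteq\Omega$, $|\Omega_0|=L^2J^3$ and $|\Omega|=(L+1)^2J^3$. The points $v_j$ are in convex position. Explicitly, the linear function $\lambda_j(a,b)=2ja-b$ satisfies
\begin{equation}\label{eq:convex}
\lambda_j(v_j)-\lambda_j(v_i)=(i-j)^2.
\end{equation}

Let $X\in\cX^\ell$ and $U_1,\dots,U_J$ be jointly distributed, where the $U_i$ take values in a finite abelian group $G$. Take an independent copy $(X_w,U_{1,w},\dots,U_{J,w})$ for every $w\in\Omega$. Let $\bar X$ be the concatenation of the blocks $X_w$ in any fixed order, and define $\bar S=(S_u)_{u\in\Omega_0}$ by
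\begin{equation}\label{eq:sum}
S_u=\sum_{i=1}^JU_{i,u+v_i}.
\end{equation}

\begin{lemma}\label{lem:polygon}
Suppose that, for some $j$, the variable $U_j$ is uniform on $G$ and the code $(U_j,X)$ is secure against $\cE$. Then $\bar S$ is uniform on $G^{\Omega_0}$, and $(\bar S,\bar X)$ is secure against $\cE$.
\end{lemma}

\begin{proof}
Fix a tap sequence, and let $W_w$ be the observation of block $w$. The tuples $(X_w,U_{1,w},\dots,U_{J,w},W_w)$ are independent for different $w$. Condition on arbitrary values of all the $W_w$. The tuples remain independent. Each $U_{j,w}$ remains uniform, because it is independent of $W_w$.

List $\Omega_0$ in nondecreasing order of $\lambda_j$. Fix $u\in\Omega_0$ and put $w=u+v_j$. Suppose that $u'$ equals or precedes $u$ and that $u'+v_i=w$. By Eq.~(\ref{eq:convex}),
\[
0\ge\lambda_j(u')-\lambda_j(u)=(i-j)^2,
\]
so $i=j$ and $u'=u$. Hence block $w$ does not enter any sum preceding $S_u$, and it enters $S_u$ only through the term $U_{j,w}$. This term is uniform and independent of the other blocks. Therefore $S_u$ is uniform given the preceding sums.

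It follows that $\bar S$ is uniform given any value of the observations, which proves both assertions.
\end{proof}

Nothing is assumed about the variables $U_i$ with $i\ne j$. The eavesdropper may know them completely.

\subsection{Proof of Universality for Coset Codes}

Fix $\ell$ and $L$, and let $H_1,\dots,H_J$ be all the invertible $n\ell\times n\ell$ matrices over $\F_q$. Let the blocks $X_w\in\F_q^{n\ell}$, $w\in\Omega$, be independent and uniform. Define
\begin{equation}\label{eq:code}
S_u=\sum_{i=1}^JH_iX_{u+v_i}\in\F_q^{n\ell},\qquad u\in\Omega_0.
\end{equation}
This code depends only on $q$, $n$, $\ell$ and $L$.

To encode given values $S_u$, choose the blocks outside $\Omega_0+v_1$ uniformly. Then solve Eq.~(\ref{eq:code}) for $X_{u+v_1}$, in nondecreasing order of $\lambda_1(u)$. By Eq.~(\ref{eq:convex}), the other blocks in the equation are already known at each step. Decoding evaluates Eq.~(\ref{eq:code}). For fixed $q$, $n$ and $\ell$, both take time linear in the length.

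\begin{theorem}\label{thm:linear}
Let $\cE$ be any eavesdropper against which some coset code of length $\ell$ and rate $k/\ell$ is secure. For every $K\in\F_q^{k\times n\ell}$ of rank $k$, the secret $(KS_u)_{u\in\Omega_0}$ defines a coset code that is secure against $\cE$ and has rate
\[
\frac k\ell\left(\frac L{L+1}\right)^2.
\]
Consequently, every finite family $\cF$ of eavesdroppers on $\F_q^n$ satisfies
\[
\Clin(\cF)=\min_{\cE\in\cF}\Clin(\cE).
\]
\end{theorem}

\begin{proof}
Let $H$ be the matrix of the given code of length $\ell$. Since $K$ and $H$ both have rank $k$, we have $KH_j=H$ for some $j$. Apply Lemma~\ref{lem:polygon} with $U_i=KH_iX$. It shows that $(KS_u)_u$ is secret. It also shows that $(KS_u)_u$ is uniform, so the linear map defining it has full rank $k|\Omega_0|$. The length is $\ell|\Omega|$, which gives the stated rate.

Now let $0<R<\min_{\cE\in\cF}\Clin(\cE)$. Each member of $\cF$ has a secure coset code of rate greater than $R$. By repeating these codes and deleting rows, we may give them a common length $\ell$ and a common number $k>R\ell$ of rows. The first assertion, with one fixed $K$ and large $L$, gives $\Clin(\cF)\ge R$. The opposite inequality is immediate.
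\end{proof}

For fixed $q$, $n$ and $\ell$, the loss at length $m$ is $O(\sqrt m)$ symbols. We can also regard the coordinates of $S_u$ as $n\ell$ streams, and let all of them carry independent uniform messages. Then any $k$ streams are perfectly secret, where $k$ is the largest value that a coset code of length $\ell$ attains for the actual network and the actual $\mu$. For fixed taps, guarantees of this kind were obtained in \cite{KMU}.

The gain over the union bound can be almost the whole rate of the network. Let $\mu=1$, and let $\cN$ range over the complements of hyperplanes in $\F_q^n$. Each such network has a code of length one and rate $n-1$, whose row space is the hyperplane. Theorem~\ref{thm:linear} approaches $n-1$ universally, whereas the union bound gives $n-\log|\Sigma|<1$.

Next we consider a sender who knows only a bound $N\ge\mu$ on the number of exposed links. Let $\cF_N=\{\cE(\cN,\mu):|\cN|\le N\}$.

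\begin{corollary}\label{cor:links}
The family $\cF_N$ has the following properties.
\begin{enumerate}
\item[(a)] If $q\ge\binom N\mu$, then $C(\cF_N)=\Clin(\cF_N)=n-\mu$.
\item[(b)] If $\mu=1$, then for all $q$ and $N$,
\[
C(\cF_N)=\Clin(\cF_N)=\max\bigl\{0,\ n-\lfloor\log(N(q-1)+1)\rfloor\bigr\}.
\]
\item[(c)] If some network with $|\cN|\le N$ has $\Sigma(\cN,\mu)=\F_q^n$, then $C(\cF_N)=0$. Otherwise $\Clin(\cF_N)\ge1$.
\item[(d)] If $q>2\binom N\mu$ and $0<\epsilon<1$, there exists a coset code of length $O((nN\log_2q)^3\epsilon^{-2})$ and rate at least $(1-\epsilon)(n-\mu)$ that is secure against all of $\cF_N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix a network, and let $D$ be a maximal subspace with $D\cap\Sigma=\{0\}$. Since $\Sigma$ is closed under scalar multiplication, maximality gives $D+\Sigma=\F_q^n$. Hence
\begin{equation}\label{eq:greedy}
\dim D\ge n-\lfloor\log|\Sigma|\rfloor.
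\end{equation}
By Lemma~\ref{lem:cone}(a), $D$ is the row space of a secure code of length one. In (a) we have $|\Sigma|\le q(q^\mu-1)+1<q^{\mu+1}$. In (b) we have $|\Sigma|\le N(q-1)+1$. In the second case of (c) we have $|\Sigma|<q^n$. Equation~(\ref{eq:greedy}) and Theorem~\ref{thm:linear} give the three lower bounds.

The upper bounds follow from Lemma~\ref{lem:cone}(b). For (a), take a network of $\mu$ independent vectors. For (b), put $r=\min\{n,\lfloor\log(N(q-1)+1)\rfloor\}$, and take one nonzero vector from each of the $(q^r-1)/(q-1)\le N$ lines of an $r$-dimensional subspace. For (c), take $r=n$.

For (d), put $k=n-\mu$ and choose $H\in\F_q^{k\times n}$ uniformly. It gives a secure code of rank $k$ on a fixed network unless $yH\in\Sigma$ for some nonzero row vector $y$. This event has probability at most
\[
\frac{q^k-1}{q-1}\binom N\mu q^{\mu-n}\le\frac12.
\]
There are at most $q^{nN}$ nonempty networks to consider. Hence some list of $J=\lfloor nN\log_2q\rfloor+1$ matrices contains a secure one for each network. Apply Lemma~\ref{lem:polygon} to this list with $L+1=\lceil2/\epsilon\rceil$.
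\end{proof}

The network may also change, provided that it does so rarely.

\begin{corollary}\label{cor:changes}
Let $\cF$ consist of eavesdroppers of the form $\cE(\cN,\mu)$, and let $0<R<\min_{\cE\in\cF}\Clin(\cE)$. There are $\delta>0$ and coset codes of rate at least $R$ and arbitrarily large length $m$ that remain secure when the member of $\cF$ in force changes at up to $\delta m$ arbitrary times.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:linear} gives a code of some length $m_0$ that is secure against $\cF$, with row space $D_0$ of dimension $k_0>Rm_0$. Identify $D_0$ with $\F_{q^{k_0}}$ as a vector space. For small $\delta$ and all large $b$, the Gilbert--Varshamov bound gives a subspace $D\subseteq D_0^b$ of $\F_q$-dimension at least $Rm_0b$ whose nonzero words have more than $\delta m_0b$ nonzero blocks. Use $D$ as the row space of a code of length $m=m_0b$.

Every nonzero word of $D$ has a nonzero block during which no change occurs. By Lemma~\ref{lem:cone}(a), this block is not a linear combination of the GCVs tapped in its slots. Thus $D$ meets the row space of every admissible $\tilde B$ only in zero.
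\end{proof}

\subsection{Proof of Universality for Arbitrary Codes}

We now allow any finite alphabet $\cX$ and any eavesdroppers $\cE_1,\dots,\cE_J$. Let $C(\cE,p)$ be the supremum of the rates of codes of composition $p$ that are secure against $\cE$.

Lemma~\ref{lem:polygon} requires the $J$ constituent codes to have exactly the same distribution of the transmitted word. This is automatic for coset codes. For general codes we cannot obtain it by discarding atypical words, because conditioning on the transmitted word can destroy exact secrecy. We will use only operations that preserve security.

A \emph{system} of length $\ell$ and size $M$ consists of $J$ codes $(U_j,Y_j)$ of length $\ell$, such that $U_j$ is uniform on a set of size $M$ and the $j$-th code is secure against $\cE_j$.

\begin{lemma}\label{lem:patch}
Take a system and a function $f$ on $\cX^\ell$. Suppose that the distribution of each $f(Y_j)$ is within distance $\eta$ of that of $f(Y_1)$. Then there is a system $(U_j,Y_j')$ of the same length and size such that all the $f(Y_j')$ have the same distribution and
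\[
H(U_j|Y_j')\le H(U_j|Y_j)+1+J\eta\log M.
\]
\end{lemma}

\begin{proof}
Let $Q_j$ be the distribution of $f(Y_j)$. Put $Q^*(a)=\max_jQ_j(a)$ and $z=\sum_aQ^*(a)$, so that $1\le z\le1+J\eta$. If $z=1$, there is nothing to do.

Otherwise let $\theta=1-1/z\le J\eta$. Toss an independent coin, and with probability $\theta$ replace $Y_j$ by an independent word whose image under $f$ has distribution $(Q^*-Q_j)/(z-1)$. The resulting code is secure, and $f(Y_j')$ has distribution $Q^*/z$. The coin has entropy at most $1$, and conditioning on it gives the stated bound.
\end{proof}

\begin{lemma}\label{lem:align}
Let $0<R<\min_jC(\cE_j,p)$ and $\epsilon>0$. There is a system in which all the $Y_j$ have the same distribution, and
\[
\log M\ge\ell(R-\epsilon),\qquad H(U_j|Y_j)\le\epsilon\ell\quad(1\le j\le J).
\]
\end{lemma}

\begin{proof}
For a word $y$, let $\kappa(y)\in\Z^{\cX}$ count the occurrences of each letter. We first equalize the distributions of these count vectors, and then those of the words.

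\emph{Step 1.} For each $j$, choose a code of composition $p$ and rate greater than $R$ that is secure against $\cE_j$. By repetition, assume that all these codes have the same length $m$. Apply the channel coding theorem to $r$ uses of each encoder. This gives a system of length $rm$ and size $M=\lceil q^{rmR}\rceil$, with $H(U_j|Y_j)=o(r)$ by Fano's inequality. Given $U_j$, the vector $\kappa(Y_j)$ is a sum of $r$ independent bounded vectors, with total mean $rmp+o(r)$. Therefore
\begin{equation}\label{eq:counts}
\mathbb E\,\|\kappa(Y_j)-rmp\|_1=o(r).
\end{equation}

Fix $\delta>0$ with $R/(1+\delta)>R-\epsilon$, and put $h=\lceil\delta rm\rceil$. Append to each $Y_j$ an independent dummy word of length $h$. Let its count vector $\nu$ be uniform over all nonnegative integer vectors with sum $h$. Put $d=|\cX|$, which is at least $2$ because $R>0$. For every letter $x$ and every $0\le i\le h$,
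\[
\Pr(\nu_x=i)=\binom{h-i+d-2}{d-2}\Big/\binom{h+d-1}{d-1}\le\frac dh.
\]
Let $a$ and $a'$ be count vectors with the same sum. The variables $a+\nu$ and $a'+\nu$ are uniform on sets of equal size. The first falls outside the support of the second only if $\nu_x<a'_x-a_x$ for some $x$. Their distance is thus at most $d\|a-a'\|_1/h$.

By Eq.~(\ref{eq:counts}), the distributions of the count vectors of the $J$ extended words are now within distance $o(1)$ of one another. Apply Lemma~\ref{lem:patch} with $f=\kappa$; this adds $o(r)$ to each conditional entropy. For large $r$ we obtain a system, again denoted by $(U_j,Y_j)$, in which all the $\kappa(Y_j)$ have the same distribution and
\begin{equation}\label{eq:step1}
\ell\ge3/\epsilon,\qquad\log M\ge\ell(R-\epsilon),\qquad H(U_j|Y_j)\le\epsilon\ell/3.
\end{equation}
We fix this system.

\emph{Step 2.} Let $g$ be an independent uniform permutation of the $\ell$ slots. The distribution $Q$ of $gY_j$ is determined by that of $\kappa(Y_j)$, so it does not depend on $j$. Moreover,
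\[
I(g;gY_j)=H(Q)-H(Y_j).
\]
Apply soft covering to the channel $g\mapsto gY_j$, with rate $H(Q)-H(Y_j)+1$ and a new block length $r\to\infty$. It gives a list of $r$-tuples of permutations.

Take $r$ independent copies of $(U_j,Y_j)$ and an independent uniform index $\Gamma$ into this list. Permute the slots of each copy by the corresponding permutation in entry $\Gamma$. The resulting codes $(U_j',Y_j')$ form a system of length $r\ell$ and size $M^r$.

The distribution of $Y_j'$ is within distance $o(1)$ of $Q^r$. By the continuity of entropy, $H(Y_j')=rH(Q)+o(r)$. Since $H(Y_j'|\Gamma)=rH(Y_j)$, we have
\[
H(\Gamma|Y_j')=H(\Gamma)+H(Y_j'|\Gamma)-H(Y_j')=r+o(r).
\]
Knowing $\Gamma$, one can undo the permutations. Hence Eq.~(\ref{eq:step1}) gives
\[
H(U_j'|Y_j')\le H(\Gamma|Y_j')+rH(U_j|Y_j)\le\tfrac23\epsilon r\ell+o(r).
\]
Finally, apply Lemma~\ref{lem:patch} with $f$ the identity and $\eta=o(1)$. This makes the distributions equal and adds $o(r)$ to the conditional entropies. For large $r$, the resulting system has all the required properties.
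\end{proof}

\begin{theorem}\label{thm:general}
Every finite family $\cF$ of eavesdroppers on a finite alphabet satisfies
\begin{equation}\label{eq:maxmin}
C(\cF)=\sup_p\ \min_{\cE\in\cF}C(\cE,p).
\end{equation}
If all members of $\cF$ have the form $\cE(\cN,\mu)$, then
\begin{equation}\label{eq:min}
C(\cF)=\min_{\cE\in\cF}C(\cE).
\end{equation}
\end{theorem}

\begin{proof}
A code that is secure against $\cF$ has some composition $p$, and its rate is at most $C(\cE,p)$ for each $\cE\in\cF$. This gives one inequality in Eq.~(\ref{eq:maxmin}).

For the other, write $\cF=\{\cE_1,\dots,\cE_J\}$. Fix $p$, a rate $0<R<\min_jC(\cE_j,p)$ and $\epsilon>0$. Take the system of Lemma~\ref{lem:align}, and identify its secret sets with $\Z/M\Z$. Let $X$ have the common distribution of the $Y_j$. Given $X$, draw $U_1,\dots,U_J$ independently from the conditional distributions $P_{U_j|Y_j}$. Then $(U_j,X)$ is distributed as the $j$-th code of the system.

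By Lemma~\ref{lem:polygon}, the code $(\bar S,\bar X)$ of Eq.~(\ref{eq:sum}) is secure against every $\cE_j$, and $H(\bar S)=|\Omega_0|\log M$. Also,
\[
H(\bar S|\bar X)\le\sum_{u\in\Omega_0}\sum_{j=1}^JH(U_{j,u+v_j}|X_{u+v_j})\le|\Omega_0|J\epsilon\ell.
\]
The rate is therefore at least $(L/(L+1))^2(R-(J+1)\epsilon)$. Letting $L\to\infty$ and $\epsilon\to0$ proves Eq.~(\ref{eq:maxmin}).

Now take a code that is secure against $\cE=\cE(\cN,\mu)$. Adding a fixed $a\in\F_q^n$ to the input of every slot shifts each observation by a known amount. This preserves security and rate. Concatenating independent copies of all $q^n$ shifted codes gives a secure code of the same rate and uniform composition. Thus the uniform distribution $p$ satisfies $C(\cE,p)=C(\cE)$ for all such $\cE$ at once, and Eq.~(\ref{eq:min}) follows.
\end{proof}

\subsection{Moving Errors}\label{sec:errors}

Silva and Kschischang \cite{SK} attain the rate $n-\mu-2\tau-\rho$ with $\mu$ fixed taps, $\tau$ fixed corrupted links and rank deficiency $\rho$. We now let both the taps and the errors move in every slot.

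Consider time-invariant linear network codes with at most $N$ links. A sink receives
\[
Y_t=AX_t+FZ_t,
\]
where $\operatorname{rank}A\ge n-\rho$ and $Z_t\in\F_q^N$ is an arbitrary vector of Hamming weight at most $\tau$. The sink knows $A$ but need not know $F$. The sender knows neither. By linearity, an eavesdropper who injects the errors herself can subtract their effect from her observations, so the definition of security is unchanged.

Put $r=2\tau+\rho$ and $k=n-\mu-r$, and assume that
\begin{equation}\label{eq:field}
N\ge n,\qquad k\ge1,\qquad q\ge\binom N\mu+\binom N\tau^2.
\end{equation}
Two input words can give the same output under $(A,F)$ and $(A,F')$ only if their difference lies, in every slot, in the set
\[
\Delta=\{e\in\F_q^n: Ae=F'Z'-FZ\text{ for some }Z,Z'\text{ of weight at most }\tau\}.
\]
This set is a union of at most $\binom N\tau^2$ subspaces of dimension at most $r$. Similarly, $\Sigma$ is a union of at most $\binom N\mu$ subspaces of dimension at most $\mu$. Only finitely many sets $\Sigma$ and $\Delta$ occur. We index all pairs $(\Sigma,\Delta)$ by $j=1,\dots,J$, including pairs that come from different network codes.

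\begin{lemma}\label{lem:pair}
For each pair $j=(\Sigma,\Delta)$ there is a matrix $H_j\in\F_q^{(r+k)\times n}$ of full row rank whose row space meets $\Sigma$ only in zero, and whose first $r$ rows form a matrix $P_j$ with $P_je\ne0$ for all $e\in\Delta\setminus\{0\}$.
\end{lemma}

\begin{proof}
Choose the rows $h_1,\dots,h_{n-\mu}$ successively. For each subspace $V$ making up $\Sigma$, require $h_i\notin V+\langle h_1,\dots,h_{i-1}\rangle$. For each subspace $E$ making up $\Delta$, let $E'$ be the subspace of $E$ annihilated by $h_1,\dots,h_{i-1}$. If $E'\ne\{0\}$, require $h_i\notin(E')^\perp$.

These conditions exclude at most $q$ proper subspaces, whose union has at most $q(q^{n-1}-1)+1<q^n$ elements. So $h_i$ exists. The rows are independent modulo every $V$. Each step lowers the dimension of every nonzero $E'$, so all of them are zero after $r$ steps.
\end{proof}

\begin{theorem}\label{thm:errors}
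Assume Eq.~(\ref{eq:field}). There are linear outer codes of arbitrarily large length $m$ and rate
\[
n-\mu-2\tau-\rho-O(m^{-1/2})
\]
that have zero leakage and zero decoding error on all the above network codes. The implied constant depends on $q,n,N,\mu,\tau,\rho$. No code with these two properties has rate greater than $n-\mu-2\tau-\rho$.
\end{theorem}

\begin{proof}
We first construct an auxiliary code that sends one symbol $\sigma\in\F_q$ in $J$ slots. Choose shares $\sigma_\Sigma$, one for each $\Sigma$, uniformly subject to having sum $\sigma$. In slot $j=(\Sigma,\Delta)$, send a uniform solution $x$ of the system in which coordinate $r+1$ of $H_jx$ is $\sigma_\Sigma$ and all other coordinates are zero.

On a network with set $\Sigma$, the distribution of the observations in the slots $(\Sigma,\cdot)$ does not depend on the shares. The other slots involve only the other shares, which are jointly independent of $\sigma$. So the auxiliary code is secure. If two of its words differ by an element of $\Delta^J$, then Lemma~\ref{lem:pair} shows that they coincide in all slots $(\cdot,\Delta)$. They therefore carry the same shares and the same $\sigma$.

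For the main part of the code, put $X_w=0$ for $w\notin\Omega$, and define $S_u=\sum_iH_iX_{u+v_i}$ for all $u\in\Z^2$. Choose $(X_w)_{w\in\Omega}$ uniformly subject to the following conditions for $u\in\Omega_0$: the first $r$ coordinates of $S_u$ are zero, and the last $k$ are message symbols. By Lemma~\ref{lem:polygon}, these conditions can be met, and the distribution of the observations does not depend on the message.

Let $\Omega_1=\bigcup_i(\Omega-v_i)$. For each $u\in\Omega_1\setminus\Omega_0$, send the first $r$ coordinates of $S_u$ by independent uses of the auxiliary code. The distribution of the additional observations does not depend on what is sent, so the whole code is secure. Since
\[
|\Omega_1\setminus\Omega_0|\le\bigl((L+2)^2-L^2\bigr)J^3,
\]
there are $kL^2J^3$ message symbols in $m=L^2J^3+O(L)$ slots. This gives the stated rate.

Suppose that two transmitted words can give the same output. Their difference lies in one set $\Delta$ in every slot, so their auxiliary parts carry the same symbols. The difference $(e_w)$ of their main parts, extended by zero outside $\Omega$, thus satisfies
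\begin{equation}\label{eq:checks}
\sum_{i=1}^JP_ie_{u+v_i}=0\qquad(u\in\Omega_1).
\end{equation}
Choose a pair $j$ whose second component is $\Delta$. If the difference is nonzero, choose $w$ with $e_w\ne0$ and $\lambda_j(w)$ minimal, and put $u=w-v_j\in\Omega_1$. For $i\ne j$, Eq.~(\ref{eq:convex}) gives $\lambda_j(u+v_i)<\lambda_j(w)$, so $e_{u+v_i}=0$. Equation~(\ref{eq:checks}) becomes $P_je_w=0$, which contradicts Lemma~\ref{lem:pair}. Hence the main parts, and therefore the messages, are equal.

The converse is the usual cut argument. Take $n$ parallel links, of which the sink receives the first $n-\rho$. Two words that agree on the first $n-r$ links differ on at most $2\tau$ received links, and so can be confused. Thus the first $n-r$ links determine $S$. The first $\mu$ of them are independent of $S$, which gives $H(S)\le m(n-r-\mu)$.
\end{proof}

\subsection{Loss at Finite Length}

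Against fixed taps, MRD codes attain the rate $n-\mu$ exactly. Our codes lose on the order of $\sqrt m$ symbols. We show that no bound for coset codes that is uniform in $q$ can be smaller than $m^{1/3}$, even for three networks.

Let $n=2$ and $\mu=1$. Let $c_1,c_2,c_3$ be the lines spanned by $(1,0)$, $(0,1)$ and $(1,1)$, and put $\cN_i=\F_q^2\setminus c_i$. Each $\cN_i$ has a secure code of length one and rate $1$. The argument of Section~\ref{sec:example} works over every field. It shows that the code (\ref{eq:example}) is secure on all three networks and carries at least $m-\sqrt{2m}$ symbols, where $m=\binom{L+2}2$.

\begin{theorem}\label{thm:loss}
A coset code of length $m\le q$ that is secure on $\cN_1$, $\cN_2$ and $\cN_3$ carries at most $m-m^{1/3}$ secret symbols.
\end{theorem}

\begin{proof}
Let $D\subseteq(\F_q^2)^m$ be its row space, and put $s=m-\dim D$. For a set $T$ of slots, let $D_T$ consist of the words of $D$ that vanish on $T$.

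Fix $i$. By Lemma~\ref{lem:cone}(a), every nonzero $d\in D$ has a slot with $d_t\in c_i\setminus\{0\}$. So, if $T$ omits some slot, $D_T$ is the union of the subspaces $\{d\in D_T:d_t\in c_i\}$ over $t\notin T$. There are at most $q$ of them, and hence one equals $D_T$. Starting from the empty set and adding such slots one by one, we obtain a linear order $<_i$ with the following property. If $T$ contains all $<_i$-predecessors of $t$, then $d_t\in c_i$ for every $d\in D_T$. Adding $t$ to such a set $T$ lowers $\dim D_T$ by at most one. If $T$ contains the predecessors of $t$ in two different orders, the dimension does not drop, since $c_i\cap c_j=\{0\}$.

Suppose that $t_1,\dots,t_a$ is increasing in both $<_i$ and $<_j$, where $i\ne j$. Start with $T$ empty. For $b=1,\dots,a$, add the missing $<_i$-predecessors of $t_b$ in the order $<_i$, then its missing $<_j$-predecessors in the order $<_j$, and then $t_b$. No $t_b$ is added before its turn. Finally add the remaining slots in the order $<_i$. The dimension falls from $m-s$ to zero in $m$ steps. Each step lowers it by at most one, and $a$ of the steps do not lower it. Thus $a\le s$.

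We finish with the known argument for three permutations \cite{BH}. Label each slot by three numbers, one for each pair of orders: the greatest length of a sequence that ends at this slot and increases in both orders. Any two slots are ordered alike by two of the three orders, so their labels differ. All labels lie in $\{1,\dots,s\}^3$, and hence $m\le s^3$.
\end{proof}

\section{Conclusion}

On time-invariant linear networks, perfect secrecy against the stronger eavesdropper can be made universal with no loss of capacity. We proved this for coset codes with zero error and for arbitrary codes with vanishing error. Under the field size condition (\ref{eq:field}), we also recovered asymptotically the rate of Silva and Kschischang when both taps and errors move.

Three questions remain open. We do not know whether Theorem~\ref{thm:general} holds when nonlinear codes must have exactly zero decoding error. We have no formula for the capacity of a general single network over a small field. Finally, for the three networks of Theorem~\ref{thm:loss} with $m\le q$, the least loss of a coset code is known only to lie between the orders $m^{1/3}$ and $m^{1/2}$.

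\end{document}
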